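# The Price of Convexity: A Near-Optimal Kernel Lower Bound for Multi-Hyperplane Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Multi-hyperplane Machine (MM) keeps several weights per class and predicts the class of the weight with the highest score. Its training problem is nonconvex, and the Adaptive MM algorithm comes only with a local guarantee. One could seek a global guarantee by passing to a feature space in which every MM is linear. We determine the cost of doing so, up to an arbitrarily small power in the exponent. Consider two-class MMs on the unit ball, with margin 1 and with each weight of norm at most $B$. If one class has a single weight and the other has polynomially many, an SVM of norm $\exp(\tilde O(\sqrt B))$ suffices. We show that this fails when both classes have many weights. For every $\varepsilon>0$ and all large $B$, with $B^{C(\varepsilon)}$ weights per class and dimension at least $B^3$, every feature map that linearizes all such machines needs $\exp(B^{1-\varepsilon})$ features. Likewise, every normalized kernel, fixed before the machine, needs SVM norm $\exp(B^{1-\varepsilon})$. The ordinary polynomial kernel achieves norm $\exp(\tilde O(B))$, so the power of $B$ cannot be raised above 1. The hard data are noise-free, and the bounds concern separability and hinge loss.

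**Categories and Subject Descriptors:** I.2.6 [**Artificial Intelligence**]: Learning

**General Terms:** Theory

**Keywords:** Multi-hyperplane machines, Kernel methods, Lower bounds, Sign-rank

## 1. INTRODUCTION

The Multi-hyperplane Machine (MM) of Aiolli and Sperduti [1] obtains nonlinear decision boundaries by comparing maxima of linear functions. Wang, Djuric, Crammer and Vucetic [18] made it practical on large data with their Adaptive MM (AMM) algorithm, which they place between linear and kernel SVMs in both accuracy and cost. Later work showed that the model can represent arbitrary concepts [7]. The convergence theorem of [18], however, concerns a convex sub-problem in which every example is tied to a fixed weight. For the full objective the guarantee is only local.

There is a natural way to try to improve this. Suppose that some kernel, or some explicit feature map, turned every large-margin MM into a linear classifier of moderate norm or dimension. Convex training in that space would then fit everything that an MM can fit, and there would be no local optima. We ask how large the norm or dimension has to be. The main parameter is the largest norm $B$ of a single weight, so that $1/B$ is the normalized margin.

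Most of what is known concerns the case in which one class has a single weight, so that its region is a polytope [11]. The Chebyshev construction of Klivans and Servedio [12] then gives cost $\exp(\tilde O(\sqrt B))$ for polynomially many weights. Goel and Klivans [9] also learn polytopes with a kernel, and Patel and Vempala [14] recently obtained nearly tight running times in terms of the dimension. General MMs appear in circuit complexity as max-plus threshold functions, for which exponential lower bounds are known in terms of the number of Boolean variables [6, 10].

In terms of $B$, the best lower bound that we know of for polynomially many weights comes from embedding parities, as in Klivans and Sherstov [13]. A parity of $\ell$ bits is computed by $\ell+1$ weights of norm $O(\ell^2)$, and this gives $\exp(\Omega(\sqrt B))$. The standard upper bound for general MMs is $\exp(\tilde O(B))$. No polytope can close this gap.

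We show that the upper bound has the correct power of $B$. For every $\varepsilon>0$, machines of polynomial size, with a degree that depends on $\varepsilon$, force both the norm and the number of features up to $\exp(B^{1-\varepsilon})$. Allowing *both* classes many weights, as AMM does, therefore nearly squares the exponent in the cost of convex training.

The main new ingredients are a machine built on a tree and a complex-analytic growth estimate for functions that agree with it in sign. Several of the surrounding ideas are borrowed. Forcing a sign-representing function to grow one block of variables at a time goes back to Beigel's bound for ODD-MAX-BIT [2]. A recursion whose depth pushes an exponent toward 1 appears, for a different class, in Sherstov and Wu [16]. Lower bounds against all embeddings were studied in [3], and averaging over a hidden direction was used against kernels, with label noise, in [5]. To bound the number of features we combine Forster's theorem [8] with a bound on the average margin, following Razborov and Sherstov [15]. Bun and Juvekar [4] recently took such a route through a continuous domain for intersections.

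**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $D,\ b,\ B$ | Dimension, weights per class, norm of a weight |
| $S_{\mathbf W}$ | Examples on which the machine $\mathbf W$ has zero loss |
| $\Phi,\ \boldsymbol\omega$ | Feature map, SVM weight |
| $n,\ h,\ T=n^h$ | Branching, number of branching levels, number of leaves |
| $\mathbf u,\ m(\mathbf u)$ | Input and score difference of the tree machine |
| $\mathbf e_v$ | Unit vector of the node $v$ |

## 2. PRELIMINARIES

We work with two classes, $y\in\{-1,+1\}$, and with instances in the Euclidean unit ball of $\mathbb R^D$. Throughout, $B\ge1$.

### 2.1 Multi-Hyperplane Machine

A machine $\mathbf W$ has weights $\mathbf w_{y,j}$ and class scores $g(y,\mathbf x)=\max_j \mathbf w_{y,j}^\top\mathbf x$. Its objective on a distribution of examples is

$$P(\mathbf W)=\frac\lambda2\sum_{y,j}\|\mathbf w_{y,j}\|^2+\mathbb E\max\big(0,\,1+g(-y,\mathbf x)-g(y,\mathbf x)\big).$$

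The loss vanishes exactly on

$$S_{\mathbf W}=\{(\mathbf x,y):\ \|\mathbf x\|\le1,\ \ g(y,\mathbf x)-g(-y,\mathbf x)\ge1\}.$$

Let $\mathcal M(D,b,B)$ be the set of machines with at most $b$ weights per class, each of norm at most $B$. If $\mathbf W$ is in this set, then $P(\mathbf W)\le\lambda bB^2$ on every distribution supported on $S_{\mathbf W}$.

### 2.2 Convex Replacements

A *feature map* is any function $\Phi$ from the unit ball to a real Hilbert space $\mathcal H$. We assume neither continuity nor efficient evaluation. The map is *normalized* if $\|\Phi(\mathbf x)\|\le1$ for all $\mathbf x$. Every kernel whose diagonal is at most 1 arises from a normalized map. A bias can be included as an extra feature.

We say that $\Phi$ *linearizes* $\mathbf W$ if some $\boldsymbol\omega\in\mathcal H$ satisfies $y\langle\boldsymbol\omega,\Phi(\mathbf x)\rangle>0$ on $S_{\mathbf W}$. It does so *with norm* $R$ if these values can all be made at least 1 with $\|\boldsymbol\omega\|\le R$. Nothing is required at points inside the margin of $\mathbf W$.

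### 2.3 Upper Bounds

The polynomial kernel of degree $d$ has the normalized feature map $\Phi_d(\mathbf x)=\big((1,\mathbf x)/\sqrt2\big)^{\otimes d}$, with $(D+1)^d$ coordinates. The next two propositions record what standard arguments give for it. The first replaces a maximum by a sum of powers (compare [10]), and the second is the argument of [12].

**PROPOSITION 1.** *For $d=\lceil3B\ln(2b)\rceil$, the map $\Phi_d$ linearizes every machine in $\mathcal M(D,b,B)$ with norm $4b\cdot10^{d/2}$.*

**PROPOSITION 2.** *For $d=\lceil\sqrt B\log_2(8b)\rceil$, the map $\Phi_d$ linearizes, with norm $3b\cdot10^{d}$, every machine in $\mathcal M(D,b,B)$ in which one class has a single weight.*

Short proofs are included in the Appendix.

## 3. THE LOWER BOUND

We first state the result. We then build the hard machine, show that bounded analytic functions can imitate it only with an exponentially small margin, and reduce arbitrary feature maps to analytic functions. Proofs not given here are in the Appendix.

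### 3.1 Main Result

**THEOREM 1.** *For every $\varepsilon\in(0,1)$ there are constants $C$ and $B_0$ with the following property. Let $B\ge B_0$, $b\ge B^C$ and $D\ge B^3$, and let $\Phi$ be any feature map.*

*(a) If $\dim\mathcal H\le\exp(B^{1-\varepsilon})$, there are $\mathbf W\in\mathcal M(D,b,B)$ and a finitely supported distribution on $S_{\mathbf W}$ with $\mathbb E[y\Phi(\mathbf x)]=0$.*

*(b) If $\Phi$ is normalized, there are $\mathbf W\in\mathcal M(D,b,B)$ and a finitely supported distribution on $S_{\mathbf W}$ with $\|\mathbb E[y\Phi(\mathbf x)]\|\le\exp(-B^{1-\varepsilon})$.*

In case (a), $\Phi$ does not linearize $\mathbf W$. Moreover, by Jensen's inequality, $\boldsymbol\omega=0$ minimizes the expectation of every convex function of $y\langle\boldsymbol\omega,\Phi(\mathbf x)\rangle$. In case (b), every $\boldsymbol\omega$ satisfies

$$\mathbb E\max\big(0,1-y\langle\boldsymbol\omega,\Phi(\mathbf x)\rangle\big)\ge1-\|\boldsymbol\omega\|\exp(-B^{1-\varepsilon}).\tag{1}$$

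Linearizing $\mathbf W$ thus takes norm $\exp(B^{1-\varepsilon})$, and even hinge loss $1/2$ takes half of that. Adding $\frac\lambda2\|\boldsymbol\omega\|^2$ to (1) and minimizing gives a direct comparison of the two objectives.

**COROLLARY 1.** *On the distribution of Theorem 1(b), for every $\lambda>0$, the optimal MM objective is at most $\lambda bB^2$, and the optimal SVM objective is at least $1-\exp(-2B^{1-\varepsilon})/(2\lambda)$.*

### 3.2 The Tree Machine

Fix integers $n\ge4$ and $h\ge1$, and set

$$T=n^h,\quad \eta=e^{-2T},\quad \Lambda=32n\log_2n,\quad \rho=14\Lambda^{h+2},\quad L=(h+3)\rho,\quad B_{n,h}=4nhL.\tag{2}$$

Take the complete ordered $n$-ary tree of height $h$, and attach one further child to each of its $T$ bottom nodes. These new nodes are the *leaves*. They have height 0, and the root has height $h+1$. The set $V$ of all nodes has size $r\le3T$.

For a leaf $t$, let $A(t)$ be the set of all left siblings of the ancestors of $t$. This set contains no leaf. The *tree machine* on $\mathbb R^V$ has scores

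$$G(y,\mathbf u)=\max_{t\text{ a leaf}}\Big(\sum_{v\in A(t)}|u_v|+y\,u_t\Big),\qquad m(\mathbf u)=G(+1,\mathbf u)-G(-1,\mathbf u).\tag{3}$$

Writing $|u_v|=\max(u_v,-u_v)$ shows that this is an MM. Each class has

$$\sum_t2^{|A(t)|}=(2^n-1)^h<2^{nh}$$

weights. Each weight is a vector $\mathbf a\in\{0,\pm1\}^V$ with at most $(n-1)h+1\le nh$ nonzero entries.

List the nodes in post-order as $v_1,\dots,v_r$: the subtrees of a node come first, from left to right, and the node itself follows. Call a real vector $\mathbf u$ *$j$-admissible* if its support is exactly $\{v_1,\dots,v_j\}$ and every internal node $v$ in the support satisfies

$$|u_v|\ge\sum_{v'\text{ child of }v}|u_{v'}|.$$

The support is a disjoint union of full subtrees. Let $R_j$ be the set of their roots. An *antichain* is a set of nodes none of which is an ancestor of another. By induction on the height, an antichain inside the subtree of a node $v$ of the support has total absolute value at most $|u_v|$. Hence

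$$\sum_{v\in Y}|u_v|\le\sum_{v\in R_j}|u_v|\qquad\text{for every antichain }Y.\tag{4}$$

**LEMMA 1.** *Let $j\ge0$, let $\mathbf u$ be $j$-admissible, and suppose that $t=v_{j+1}$ is a leaf. Then $y\,m(\mathbf u+yz\mathbf e_t)\ge z$ for all $z>0$ and $y=\pm1$.*

*Proof.* Here $R_j=A(t)$. Put $\sigma=\sum_{v\in A(t)}|u_v|$. In (3), the leaf $t$ contributes $\sigma+z$ to class $y$ and $\sigma-z$ to class $-y$. For any other leaf $t'$, the set $A(t')\cup\{t'\}$ is an antichain that does not contain $t$. By (4), $t'$ contributes at most $\sigma$ to either class. ∎

Thus each new leaf can choose the label by a small move, whatever has happened before. An internal node summarizes its whole subtree in one coordinate, which keeps the number of weights small.

### 3.3 Growth of Analytic Classifiers

Every sign change supplied by Lemma 1 will let us increase an analytic classifier by a constant factor. In between, we have to move the internal coordinates away from zero without losing too much. The following lemma bounds that loss. Set

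$$\alpha=1-\frac1{\log_2n}\in[\tfrac12,1),\qquad K=2\log_2n.$$

**LEMMA 2.** *Let $0<\sigma<\rho$ and $c>0$, and let $p$ be holomorphic on a neighborhood of the disc $|z|\le\rho$. There is a point $z$ that either has $|z|=\rho$, or is real with $\sigma\le|z|\le\rho$, such that*

$$|p(z)|\,e^{-c|z|^\alpha}\ge|p(0)|\,e^{-cK\sigma^\alpha}.$$

The lemma does not choose the sign of $z$. This freedom is what permits $\alpha$ close to 1, and it is the reason for the absolute values in (3). Applying the lemma at each node in turn gives the central estimate.

**THEOREM 2.** *Let $q$ be holomorphic on $\{\mathbf u\in\mathbb C^V:\|\mathbf u\|<L\}$, real at real points, and bounded by 1 in modulus. Suppose that $y\,q(\mathbf u)\ge-\eta$ whenever $\mathbf u$ is a real point of this ball and $y\,m(\mathbf u)\ge2$. Then*

$$|q(z\mathbf e_{v_1})|\le e^{2-T}\qquad\text{for all }z\in[2,3].$$

Each level of the tree multiplies $T$ by $n$, while it multiplies $\rho$ only by $O(n\log n)$. For large $n$, therefore, $T$ is almost linear in the radius $L$.

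### 3.4 From Feature Maps to Analytic Functions

We now hide the tree machine in $\mathbb R^D$, where $D\ge B_{n,h}^3$. Let $\mathbf Z$ and the columns $\mathbf U_v$, $v\in V$, of a matrix $\mathbf U$ be independent standard Gaussian vectors in $\mathbb R^D$. For real $\mathbf u$ with $\|\mathbf u\|<L$, put

$$\boldsymbol\theta=\mathbf u/L,\qquad \mathbf X_{\mathbf u}=\mathbf U\boldsymbol\theta+\sqrt{1-\|\boldsymbol\theta\|^2}\,\mathbf Z.$$

Each $\mathbf X_{\mathbf u}$ is standard Gaussian, and $\mathbf X_{\mathbf 0}$ is independent of $\mathbf U$.

To obtain finitely many instances and machines, cut the real line into $Q$ intervals of equal Gaussian measure. Round each coordinate to the median of its interval, and denote rounding by a tilde.

- The instance $\mathbf x(\mathbf X)$ is $\tilde{\mathbf X}/(2\sqrt D)$ if this vector lies in the unit ball, and is $\mathbf 0$ otherwise.
- The machine $\mathbf W(\mathbf U)$ has a weight $(2L/\sqrt D)\,\tilde{\mathbf U}\mathbf a$ for each weight $\mathbf a$ of the tree machine, in the same class. If some $\|\tilde{\mathbf U}_v\|$ exceeds $2\sqrt D$, all its weights are set to zero instead.

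By the triangle inequality, $\mathbf W(\mathbf U)\in\mathcal M(D,2^{nh},B_{n,h})$.

**LEMMA 3.** *For all sufficiently large $Q$ the following holds. Whenever $\mathbf u$ is real, $\|\mathbf u\|<L$ and $y\,m(\mathbf u)\ge2$, we have $(\mathbf x(\mathbf X_{\mathbf u}),y)\in S_{\mathbf W(\mathbf U)}$ with probability at least $1-\eta$.*

**LEMMA 4.** *Let $\psi(\mathbf U)$ and $\phi(\mathbf X)$ be measurable maps into the unit ball of a finite-dimensional Euclidean space. Then $q(\mathbf u)=\mathbb E\langle\psi(\mathbf U),\phi(\mathbf X_{\mathbf u})\rangle$ extends to a holomorphic function on the complex ball $\|\mathbf u\|<L$, with $|q|\le1$.*

Lemma 4 is a standard Hermite computation. It shows that any feature map, however irregular, behaves like a bounded analytic function on average over the hidden directions. Together with Theorem 2, this yields the quantitative form of the lower bound.

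**THEOREM 3.** *Let $n\ge4$, $h\ge1$ and $D\ge B_{n,h}^3$, and let $\Phi$ be any feature map.*

*(a) If $\dim\mathcal H\le e^{T/2-3}$, there are $\mathbf W\in\mathcal M(D,2^{nh},B_{n,h})$ and a finitely supported distribution on $S_{\mathbf W}$ with $\mathbb E[y\Phi(\mathbf x)]=0$.*

*(b) If $\Phi$ is normalized, there are such a machine and such a distribution with $\|\mathbb E[y\Phi(\mathbf x)]\|\le e^{4-T}$.*

### 3.5 Number of Weights

*Proof of Theorem 1.* Fix $n\ge4$ so large that $n\ge\Lambda^{1-\varepsilon/2}$. Given a large $B$, let $h$ be the largest integer with

$$B_{n,h}=56\,nh(h+3)\Lambda^{h+2}\le B.$$

Then $h\le\log_2B$, so $2^{nh}\le B^n$, and we may take $C=n$. Since $B<B_{n,h+1}$, we have $\Lambda^h\ge B^{1-o(1)}$ as $B\to\infty$. Hence $T\ge B^{1-\varepsilon/2-o(1)}$. For large $B$, both $T/2-3$ and $T-4$ exceed $B^{1-\varepsilon}$, and Theorem 3 applies. ∎

With more weights, $\varepsilon$ can tend to zero. Taking $n=2^h$ gives $\log_2T=h^2$ and $\log_2B_{n,h}=h^2+O(h\log h)$. Theorem 3 then gives the bound $\exp(B^{1-o(1)})$ with $\exp(B^{o(1)})$ weights.

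## 4. COMPARISON OF THE MODELS

Table 2 collects the bounds when $b$ and $D$ are fixed polynomials in $B$, large enough for Theorem 1.

**Table 2: Cost of the best feature map that linearizes every machine of a given type**

| Weights in the two classes | Logarithm of the norm | Logarithm of the number of features |
|---|---|---|
| $1$ and $1$ | $O(\log B)$ | $O(\log B)$ |
| $b$ and $1$ | $O(\sqrt B\log B)$ | $O(\sqrt B\log^2B)$ |
| $b$ and $b$ | between $B^{1-\varepsilon}$ and $O(B\log B)$ | between $B^{1-\varepsilon}$ and $O(B\log^2B)$ |

**MM vs. Polytopes.** For $\varepsilon<1/2$, the lower bound in the last row exceeds the upper bound in the row above it. The square-root saving from Chebyshev polynomials cannot be extended to general MMs by any kernel.

**MM vs. Polynomial SVM.** One baseline in [18] is an SVM on explicit features of degree 2. By Theorem 1(a), linearizing all of $\mathcal M(D,b,B)$ in this way requires degree greater than $B^{1-\varepsilon}/\ln(D+1)$. By Proposition 1, degree $O(B\log b)$ is enough.

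**MM vs. Kernel SVM.** The RBF kernel was more accurate than AMM wherever the two were compared in [18]. Corollary 1 shows that no fixed kernel dominates the MM model in the worst case. For a suitable inverse-polynomial $\lambda$, there are noise-free data on which the optimal MM objective tends to 0 and the optimal SVM objective tends to 1.

## 5. CONCLUSIONS

The local guarantee of AMM cannot be made global cheaply by a change of features. For machines of polynomial size whose weights have norm at most $B$, the logarithm of the cost is $\tilde O(B)$, and it exceeds $B^{1-\varepsilon}$ once the polynomial is large enough.

The result has limits. The feature map is fixed before the machine and the distribution. The conclusions concern separability and convex losses, and do not give a constant lower bound on the 0-1 error. We do not claim that AMM finds the hard machines. Finally, the constant $C(\varepsilon)$ is large, so the bound is not sharp in terms of the Frobenius norm of $\mathbf W$. The correct exponent for that norm remains open, as does the question of whether an algorithm of another kind can learn these machines in time $\exp(B^c)$ for a fixed $c<1$.

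## APPENDIX

**Proof of Proposition 1:** Let

$$\boldsymbol\omega=2^{d+1}\sum_{i=\pm1}\sum_j i\,\Big(\sqrt2\,\big(1,\tfrac{\mathbf w_{i,j}}{2B}\big)\Big)^{\otimes d},\quad\text{so that}\quad\langle\boldsymbol\omega,\Phi_d(\mathbf x)\rangle=2^{d+1}\sum_{i,j}i\,\Big(1+\frac{\mathbf w_{i,j}^\top\mathbf x}{2B}\Big)^d.$$

Then $\|\boldsymbol\omega\|\le2^{d+1}\cdot2b\,(5/2)^{d/2}=4b\cdot10^{d/2}$. All the bases of the powers lie in $[1/2,3/2]$. For $(\mathbf x,y)\in S_{\mathbf W}$, let $\xi$ be the largest base of class $y$. Every base of class $-y$ is at most $\xi-1/(2B)\le\xi(1-1/(3B))$, so the $d$-th powers of these bases sum to at most $b\,\xi^de^{-d/(3B)}\le\xi^d/2$. Hence $y\langle\boldsymbol\omega,\Phi_d(\mathbf x)\rangle\ge(2\xi)^d\ge1$. ∎

**Proof of Proposition 2:** By symmetry, assume that class $-1$ has the single weight $\mathbf w_0$. By repeating weights, assume that class $+1$ has exactly $b$ weights $\mathbf w_j$. Let $s_j=(\mathbf w_j-\mathbf w_0)^\top\mathbf x\in[-2B,2B]$ and

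$$p(\mathbf x)=\sum_{j=1}^b\mathrm{Ch}_d(1+s_j/B)-b-1,$$

where $\mathrm{Ch}_d$ is the Chebyshev polynomial. On a negative example all arguments lie in $[-1,1]$, so $p\le-1$. On a positive example every term of the sum is at least $-1$, and one is at least

$$\mathrm{Ch}_d(1+1/B)\ge\tfrac12(1+1/\sqrt B)^d\ge2^{d/\sqrt B-1}\ge4b.$$

Thus $p\ge1$ there.

The functions $1$ and $1+s_j/B$ are inner products of $(1,\mathbf x)/\sqrt2$ with vectors of norm at most $\sqrt{10}$. A product of $d$ of them is therefore an inner product of $\Phi_d(\mathbf x)$ with a vector of norm at most $10^{d/2}$. The absolute values of the coefficients of $\mathrm{Ch}_d$ sum to at most $3^d$. So $p$ is represented with norm at most $(2b+1)(3\sqrt{10})^d\le3b\cdot10^d$. ∎

**Proof of Lemma 2:** Let $\Omega$ be the open disc $|z|<\rho$ with the real points $|z|\ge\sigma$ removed. On $\Omega$, the number $\sigma^2-z^2$ avoids $(-\infty,0]$. The principal branch therefore defines a holomorphic function

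$$\Gamma(z)=\sigma^\alpha+\frac{(\sigma^2-z^2)^{\alpha/2}}{\cos(\pi\alpha/2)}.$$

The numerator has argument in $(-\pi\alpha/2,\pi\alpha/2)$. By subadditivity of $s\mapsto s^{\alpha/2}$,

$$\operatorname{Re}\Gamma(z)\ge\sigma^\alpha+|\sigma^2-z^2|^{\alpha/2}\ge|z|^\alpha.$$

Also $\cos(\pi\alpha/2)\ge1-\alpha$, so $\Gamma(0)\le(1+\log_2n)\sigma^\alpha\le K\sigma^\alpha$.

By the maximum modulus principle, there is a point $z\in\partial\Omega$ at which the upper limit of $|pe^{-c\Gamma}|$ is at least $|p(0)|e^{-c\Gamma(0)}$. On $\Omega$, the function $|pe^{-c\Gamma}|$ is bounded by $|p(\zeta)|e^{-c|\zeta|^\alpha}$, which is continuous on the closed disc. This point $z$ has the required properties. ∎

**Proof of Theorem 2:** Give each node the coefficient

$$c_v=c_0K^{-\mathrm{height}(v)},\qquad c_0=\frac1{2K\cdot14^\alpha}.$$

For $\mathbf u$ in the complex ball, define the potential

$$\Psi_j(\mathbf u)=\ln|q(\mathbf u)|-\sum_{v\in R_j}c_v|u_v|^\alpha.$$

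*The potential controls the size of $\mathbf u$.* Write $\ell=\log_2n\ge2$. Then $1/\alpha=1+1/(\ell-1)$, and both $n^{1/(\ell-1)}$ and $K^{1/(\ell-1)}$ are at most 4. Hence $(nK)^{1/\alpha}\le16nK=\Lambda$. If $\Psi_j(\mathbf u)>-T$, then $|q|\le1$ gives

$$\Big(\sum_{v\in R_j}|u_v|\Big)^\alpha\le\sum_{v\in R_j}|u_v|^\alpha<\frac{TK^{h+1}}{c_0}\le14^\alpha(nK)^{h+2}\le\rho^\alpha.$$

Thus, for real and complex $\mathbf u$ alike,

$$\Psi_j(\mathbf u)>-T\quad\Longrightarrow\quad\sum_{v\in R_j}|u_v|<\rho.\tag{5}$$

*The induction.* Suppose that $|q(z_1\mathbf e_{v_1})|>e^{2-T}$ for some $z_1\in[2,3]$. Let $N_j$ be the number of leaves among $v_1,\dots,v_j$. We claim that for every $j=1,\dots,r$ there is a $j$-admissible $\mathbf u$ in the ball with

$$\Psi_j(\mathbf u)>N_j-T.\tag{6}$$

For $j=r$ this gives $|q(\mathbf u)|>1$, which is the desired contradiction.

For $j=1$ take $\mathbf u=z_1\mathbf e_{v_1}$ and use $c_0z_1^\alpha\le1$. Now let $\mathbf u$ satisfy the claim for some $j<r$, and put $v=v_{j+1}$. Each of the $h+2$ levels of the tree is an antichain, so (4) and (5) give $\|\mathbf u\|\le\|\mathbf u\|_1<(h+2)\rho$. Therefore

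$$p(z)=q(\mathbf u+z\mathbf e_v)$$

is holomorphic on a neighborhood of $|z|\le\rho$.

*Case 1: $v$ is internal.* The children of $v$ belong to $R_j$, and $R_{j+1}$ is obtained by replacing them with $v$. Let $\sigma$ be the sum of $|u_{v'}|$ over the children $v'$. Then $0<\sigma<\rho$ by admissibility and (5). Lemma 2 with $c=c_v$ gives a point $z$ with

$$\ln|p(z)|-c_v|z|^\alpha\ge\ln|p(0)|-c_vK\sigma^\alpha\ge\ln|p(0)|-\sum_{v'}c_{v'}|u_{v'}|^\alpha.$$

The last step uses $c_{v'}=Kc_v$ and subadditivity. So $\Psi_{j+1}(\mathbf u+z\mathbf e_v)\ge\Psi_j(\mathbf u)$, and (6) is preserved. By (5), $|z|<\rho$. Hence $z$ is real with $|z|\ge\sigma$, and the new vector is $(j+1)$-admissible.

*Case 2: $v$ is a leaf.* Now $R_{j+1}=R_j\cup\{v\}$. Lemma 1 and the hypothesis on $q$ give $p(2)\ge-\eta$ and $p(-2)\le\eta$. By continuity, there is $z_0\in[-2,2]$ with $|p(z_0)|\le\eta$. By (6), $|p(0)|>e^{-T}\ge10\eta$, and in particular $z_0\ne0$. The holomorphic function

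$$\chi(z)=\frac{p(z)-p(z_0)}{z-z_0}$$

thus satisfies $|\chi(0)|\ge0.45\,|p(0)|$. Apply Lemma 2 to $\chi$ with $\sigma=14$ and $c=c_0$, so that $cK\sigma^\alpha=1/2$. The resulting point has $|z-z_0|\ge12$, and so

$$|p(z)|e^{-c_0|z|^\alpha}\ge12\,|\chi(0)|e^{-1/2}-\eta\ge\big(5.4\,e^{-1/2}-0.1\big)|p(0)|>e\,|p(0)|.$$

Hence $\Psi_{j+1}(\mathbf u+z\mathbf e_v)>\Psi_j(\mathbf u)+1$, and (6) is preserved. By (5), $|z|<\rho$. So $z$ is real and nonzero, and the new vector is $(j+1)$-admissible. ∎

**Proof of Lemma 3:** Write $\mathbf X=\mathbf X_{\mathbf u}$ and $\tau=1/(2nhL)=2/B_{n,h}$. The $3r+1$ vectors

$$\mathbf X,\qquad\mathbf U_v,\qquad\mathbf Y_v^\pm=\frac{\mathbf U_v\pm\mathbf X}{\sqrt{2(1\pm\theta_v)}}$$

are each standard Gaussian. A standard Gaussian $\mathbf Y\in\mathbb R^D$ satisfies $\Pr\big(\big|\|\mathbf Y\|^2/D-1\big|\ge s\big)\le2e^{-Ds^2/8}$ for $0<s<1$ [17, Chapter 2]. Take $s=\tau/2$, so that $Ds^2/8\ge B_{n,h}/8\ge4T$. Except with probability $20Te^{-4T}\le\eta/2$, all these squared norms, divided by $D$, are within $\tau/2$ of 1. On that event all the norms are at most $1.5\sqrt D$, and

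$$\frac{\mathbf U_v^\top\mathbf X}{D}=\frac{1+\theta_v}2\cdot\frac{\|\mathbf Y_v^+\|^2}D-\frac{1-\theta_v}2\cdot\frac{\|\mathbf Y_v^-\|^2}D$$

is within $\tau/2$ of $\theta_v$.

As $Q\to\infty$, the rounding error tends to zero pointwise. For large $Q$, except with probability $\eta/2$, rounding therefore moves $\mathbf X$ and every $\mathbf U_v$ by at most $\tau/8$. The required $Q$ does not depend on $\mathbf u$, because a union bound uses only the marginal distributions.

On both events, the rounded vectors have norm at most $2\sqrt D$, and $|\tilde{\mathbf U}_v^\top\tilde{\mathbf X}/D-\theta_v|\le\tau$ for all $v$. The weight that corresponds to $\mathbf a$ has score $L\,\mathbf a^\top\tilde{\mathbf U}^\top\tilde{\mathbf X}/D$ on $\mathbf x(\mathbf X)$. This is within $Lnh\tau=1/2$ of $\mathbf a^\top\mathbf u$. A score difference of at least 2 therefore remains at least 1. ∎

**Proof of Lemma 4:** Let $H_k$ be the orthonormal Hermite polynomials, defined by $\sum_kH_k(x)s^k/\sqrt{k!}=e^{sx-s^2/2}$. For a multi-index, $H$ denotes the corresponding product. The $i$-th coordinate $X_i$ of $\mathbf X_{\mathbf u}$ satisfies

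$$\mathbb E\big[e^{sX_i-s^2/2}\mid\mathbf U\big]=\prod_{v}e^{s\theta_vU_{iv}-s^2\theta_v^2/2}.$$

The coordinates are independent given $\mathbf U$. Comparing coefficients gives, for $\mathbf k\in\mathbb Z_{\ge0}^D$,

$$\mathbb E[H_{\mathbf k}(\mathbf X_{\mathbf u})\mid\mathbf U]=\sum_{\beta\in I(\mathbf k)}\gamma_\beta(\boldsymbol\theta)H_\beta(\mathbf U),\qquad\gamma_\beta(\boldsymbol\theta)=\prod_i\Big(\sqrt{k_i!}\,\prod_v\frac{\theta_v^{\beta_{iv}}}{\sqrt{\beta_{iv}!}}\Big).$$

Here $I(\mathbf k)$ is the set of nonnegative integer matrices $(\beta_{iv})$ with row sums $\mathbf k$. By the multinomial theorem, for complex $\boldsymbol\theta$ with $\|\boldsymbol\theta\|\le1$,

$$\sum_{\beta\in I(\mathbf k)}|\gamma_\beta(\boldsymbol\theta)|^2=\prod_i\|\boldsymbol\theta\|^{2k_i}\le1.$$

Let $\phi_{\mathbf k}$ and $\psi_\beta$ be the vector-valued Hermite coefficients of $\phi$ and $\psi$. For real $\mathbf u$, convergence in $L^2$ gives

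$$q(\mathbf u)=\sum_{\mathbf k}\ \sum_{\beta\in I(\mathbf k)}\gamma_\beta(\mathbf u/L)\,\langle\psi_\beta,\phi_{\mathbf k}\rangle.$$

Each inner sum is a polynomial in $\mathbf u$. On the complex ball its modulus is at most $\|\phi_{\mathbf k}\|\big(\sum_{\beta\in I(\mathbf k)}\|\psi_\beta\|^2\big)^{1/2}$. The sets $I(\mathbf k)$ are disjoint, so Cauchy–Schwarz and Parseval show that these bounds sum to at most 1. The series converges uniformly and defines the required extension. ∎

**Unified Proof of Theorem 3(a) and (b):** Take $Q\ge e^T$ large enough for Lemma 3.

*A bound on the average margin.* Call maps $\psi,\phi$ as in Lemma 4 *consistent* if $y\langle\psi(\mathbf U),\phi(\mathbf X)\rangle\ge0$ whenever $(\mathbf x(\mathbf X),y)\in S_{\mathbf W(\mathbf U)}$. For consistent maps, Lemmas 3 and 4 show that $q$ satisfies all the hypotheses of Theorem 2.

Let $z\in[2,3]$. By Lemma 1 with $j=0$, we have $m(z\mathbf e_{v_1})\ge2$. At this point the inner product is therefore nonnegative with probability at least $1-\eta$. Theorem 2 gives

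$$\mathbb E\,\big|\langle\psi(\mathbf U),\phi(\mathbf X_{z\mathbf e_{v_1}})\rangle\big|\le e^{2-T}+2\eta\le\mu,\qquad\text{where }\mu=e^{3-T}.\tag{7}$$

The maps $\mathbf x(\cdot)$ and $\mathbf W(\cdot)$ have finite ranges. For $\mathbf W$ in the second range, let $\mathcal C_{\mathbf W}$ be the convex hull of the vectors $y\Phi(\mathbf x)$ with $(\mathbf x,y)\in S_{\mathbf W}$ and $\mathbf x$ in the first range. Every point of $\mathcal C_{\mathbf W}$ equals $\mathbb E[y\Phi(\mathbf x)]$ for some finitely supported distribution on $S_{\mathbf W}$. All these hulls lie in one finite-dimensional subspace of $\mathcal H$, in which we work.

Suppose that all the nonempty hulls are at distance greater than some $\delta\ge0$ from the origin. Normalizing the nearest point of each gives a unit vector $\boldsymbol\omega_{\mathbf W}$ with

$$y\langle\boldsymbol\omega_{\mathbf W},\Phi(\mathbf x)\rangle>\delta\tag{8}$$

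for all the examples that define $\mathcal C_{\mathbf W}$. If the hull is empty, let $\boldsymbol\omega_{\mathbf W}$ be any unit vector.

*Part (b).* If the conclusion fails, (8) holds with $\delta=e^{4-T}$. The maps $\psi(\mathbf U)=\boldsymbol\omega_{\mathbf W(\mathbf U)}$ and $\phi(\mathbf X)=\Phi(\mathbf x(\mathbf X))$ are consistent. By Lemma 3, the left side of (7) is at least $(1-\eta)e^{4-T}>\mu$, a contradiction.

*Part (a).* If the conclusion fails, (8) holds with $\delta=0$ in a space $\mathbb R^F$ with $1\le F\le e^{T/2-3}$. We use Forster's theorem [8]: if $\mathbf f_1,\dots,\mathbf f_J\in\mathbb R^F$, with $J\ge F$, and every $F$ of them are linearly independent, then some invertible matrix $\mathbf A$ satisfies

$$\frac1J\sum_{i=1}^J\frac{(\mathbf A\mathbf f_i)(\mathbf A\mathbf f_i)^\top}{\|\mathbf A\mathbf f_i\|^2}=\frac{\mathbf I}F.$$

The rounding grid divides $\mathbb R^D$ into $J=Q^D\ge F$ cells of equal Gaussian measure, and $\Phi(\mathbf x(\mathbf X))$ is constant on each cell. Perturb these $J$ vectors separately so that they satisfy Forster's hypothesis. A small enough perturbation preserves the finitely many strict inequalities (8). Call the perturbed function $\mathbf f(\mathbf X)$, and set

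$$\phi(\mathbf X)=\frac{\mathbf A\mathbf f(\mathbf X)}{\|\mathbf A\mathbf f(\mathbf X)\|},\qquad\psi(\mathbf U)=\frac{\mathbf A^{-\top}\boldsymbol\omega_{\mathbf W(\mathbf U)}}{\|\mathbf A^{-\top}\boldsymbol\omega_{\mathbf W(\mathbf U)}\|}.$$

These maps are consistent, and $\mathbb E[\phi\phi^\top]=\mathbf I/F$. Consider the second moment

$$p(z)=\mathbb E\,\langle\psi(\mathbf U),\phi(\mathbf X_{z\mathbf e_{v_1}})\rangle^2.$$

By Lemma 4, applied to $\psi\otimes\psi$ and $\phi\otimes\phi$, the function $p$ extends holomorphically to $|z|<L$ with $|p|\le1$. Since $\mathbf X_{\mathbf 0}$ is independent of $\mathbf U$, we have $p(0)=1/F$. By (7), $0\le p\le\mu$ on $[2,3]$.

It remains to pass from $[2,3]$ to 0. Let $d=\lfloor\log_{100}(1/\mu)\rfloor\ge0$, and let $p_d$ be the Taylor polynomial of $p$ at 0 of degree $d$. By Cauchy's estimates and $L\ge600$, on $[2,3]$ we have

$$|p-p_d|\le\sum_{i>d}(3/L)^i\le100^{-(d+1)}\le\mu.$$

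Thus $|p_d|\le2\mu$ on $[2,3]$. By Chebyshev's extremal inequality, a real polynomial of degree at most $d$ that is bounded by 1 on $[2,3]$ has modulus at most $\mathrm{Ch}_d(5)\le10^d$ at 0. Therefore

$$\frac1F=p_d(0)\le2\mu\cdot10^d\le2\sqrt\mu.$$

This gives $F\ge\tfrac12e^{(T-3)/2}>e^{T/2-3}$, a contradiction. ∎
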